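\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dep}{\mathrm{dep}}

\begin{document}

\title{Concentration under Weibull type tails: upper bounds in all norms, lower bounds in unconditional norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^n$ with independent coordinates whose quantile functions have derivatives of Weibull type, with index $0<q<1$. For every norm on $\R^n$ we bound the deviations of Lipschitz functions of $X$ in terms of the lengths of the coordinate vectors and one main parameter, the largest expected norm of a weighted, randomly sparsified vector. For every unconditional norm we prove a converse. At each probability level below a universal constant, the two bounds differ by a factor of order at most $\sqrt{\log\log n}$. They agree up to constants for unconditional norms on subspaces of $L_1$ or of a fixed UMD space. For $q>2/3$ we give norms in which the usual bound by the mean square gradient is too large by a power of $\log n$.
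\end{abstract}

\tableofcontents

\section{Results}

Fix $n\geq 3$ and $0<q<1$, and put
\[
\alpha=\frac1q-1,\qquad h(s)=(1+|s|)^{\alpha}.
\]
Let $\mu$ be the measure on $\R$ with density $\rho(s)=\frac12e^{-|s|}$, and let $\xi=(\xi_i)_1^n$ have distribution $\mu^n$. Any random vector $X$ with independent coordinates can be realized as $X_i=U_i(\xi_i)$, where $U_i$ is the quantile function of $X_i$ composed with the distribution function of $\mu$. For a constant $A\geq1$ we consider the conditions
\begin{eqnarray}
&&U_i\text{ is locally Lipschitz and }U_i'(s)\leq A\,h(s)\text{ for a.e. }s\in\R, \label{up}\\
&&U_i'(s)\geq A^{-1}h(s)\text{ for a.e. }s\geq1. \label{low}
\end{eqnarray}
Both hold with $A=C_q$ for symmetric variables with $\PP\{|X_i|>x\}=e^{-x^q}$, and for the density proportional to $e^{-|x|^q}$. Condition (\ref{up}) follows from the hypothesis of Fresen's theorem on Weibull type tails \cite[Theorem 1]{Fr}.

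Let $\|\cdot\|$ be a norm on $\R^n$ and let $K$ be the unit ball of its dual. We call $f:\R^n\rightarrow\R$ \emph{$1$-Lipschitz} if $|f(x)-f(y)|\leq\|x-y\|$ for all $x,y$, which for smooth $f$ means that $\nabla f$ takes values in $K$. The norm is \emph{unconditional} if $\|x\|$ depends only on $(|x_i|)_1^n$. Unconditional norms thus describe convex constraints on the sizes of the partial derivatives of $f$, with no symmetry between the coordinates.

Number the coordinates so that $\|e_1\|\geq\dots\geq\|e_n\|$, and for $t\geq1$ set
\[
b(t)=\max_{1\leq i\leq n}\|e_i\|\,(t+\log i)^{\alpha}.
\]
Our main parameter is
\begin{equation}
D=\sup\ \E\left\|\sum_{i=1}^n u_i\left(\log\frac1{p_i}\right)^{\alpha}\delta_i\,e_i\right\|. \label{defD}
\end{equation}
The supremum is over $p\in(0,1/e]^n$ and $u\in\R^n$ with $\sum p_iu_i^2\leq1$, and the $\delta_i$ are independent $\{0,1\}$-valued variables with $\E\delta_i=p_i$.

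The loss in the upper bound is measured by auxiliary quantities. Put
\[
R=\max_{a\in K}|a|,\qquad \Sigma=\left(\E\max_{a\in K}\sum_{i=1}^na_i^2h(\xi_i)^2\right)^{1/2}.
\]
Let $\gamma$ be the least constant such that, for all bounded Borel functions $v_i:\R^i\rightarrow\R$ and an independent copy $\xi^*$ of $\xi$,
\begin{equation}
\E\left\|\sum_{i=1}^nv_i(\xi_1,\dots,\xi_{i-1},\xi_i)e_i\right\|\leq\gamma\,\E\left\|\sum_{i=1}^nv_i(\xi_1,\dots,\xi_{i-1},\xi_i^*)e_i\right\|. \label{defgamma}
\end{equation}
Finally set
\[
\Lambda=\min\left\{\gamma,\sqrt{\log(e\Sigma/D)}\right\}.
\]
By Lemma \ref{compare} below, every norm satisfies
\[
1\leq\Lambda\leq C_q\sqrt{\log\log n}.
\]
Let $Y$ be a UMD space, or $L_r(L_s)$ with $1\leq r,s<\infty$. If $(\R^n,\|\cdot\|)$ is isometric to a subspace of $Y$, then the decoupling inequality for tangent sequences (see Cox and Veraar \cite{CV}) gives $\Lambda\leq\gamma\leq C_Y$, independently of $n$.

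\subsection{Upper bound}

\begin{theorem}[all norms]\label{upper}
Assume (\ref{up}) for each $i$, and let $\|\cdot\|$ be any norm on $\R^n$. Then for every $1$-Lipschitz $f$ and every $t\geq1$,
\[
\PP\left\{|f(X)-\M f(X)|>C_{q,A}\left(\sqrt t\,\Lambda D+t\,b(t)\right)\right\}\leq e^{-t}.
\]
\end{theorem}

\bigskip

\textbf{Comments for Theorem \ref{upper}}

\bigskip

\noindent$\bullet$ \textit{Comment 1:} For exponential coordinates, Talagrand's two-level inequality \cite{Ta91} shows that linear functions have the largest deviations in every norm, up to constants. Lata\l a and Wojtaszczyk \cite{LW} extended this to all symmetric log-concave coordinates. For $q<1$ it fails, as $f(x)=\max x_i$ shows, so the linear theory of Hitczenko, Montgomery-Smith and Oleszkiewicz \cite{HMO} does not settle the nonlinear problem.

The nonlinear results for heavy tails that we know of concern particular norms. Barthe, Cattiaux and Roberto \cite{BCR} treated the Euclidean norm (see also \cite{CGGR}), and Feng \cite{Fe} gave variance bounds in $\ell_p$ metrics. Fresen \cite{Fr} treated the cases where $K$ is a box, or the intersection of a Euclidean ball and a cube.

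\bigskip

\noindent$\bullet$ \textit{Comment 2:} The standard general method is to apply a functional inequality for a light tailed measure to $f\circ U$, as in \cite{Go,Fr}. The Poincar\'e inequality for $\mu^n$ gives $\mathrm{Var}f(X)\leq4A^2\Sigma^2$, and the inequality of Bobkov and Ledoux \cite{BL} gives Theorem \ref{upper} with $\Sigma$ in place of $\Lambda D$. We always have $\Lambda D\leq\Sigma$, and the difference can be a power of $\log n$.

To see this, let $n=km$ and
\[
\|x\|=\Bigg(\sum_{j=1}^m\Big(\sum_{i=1}^k|x_{ij}|\Big)^2\Bigg)^{1/2}.
\]
Here $\Lambda\leq C$ and $b(1)=(\log en)^\alpha$. To estimate (\ref{defD}), discard the coordinates in the set $I$ of Lemma \ref{rare}, and let $V_j$ be the $\ell_1$ norm of what remains of the $j$th block. Then $\sum(\E V_j)^2\leq C_qk$ by Cauchy--Schwarz, and $\sum\mathrm{Var}\,V_j\leq C_qb(1)^2$. Hence
\[
D\leq C_q\big(\sqrt k+(\log n)^\alpha\big).
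\]
On the other hand, with probability at least $1-1/e$ some block has all $|\xi_{ij}|\geq k^{-1}\log m$, so $\Sigma\geq c\sqrt k\,(k^{-1}\log m)^\alpha$. For $q>2/3$ and $k=\lceil(\log m)^{2\alpha}\rceil$ this gives
\[
\Sigma/D\geq c_q(\log n)^{\alpha(1-2\alpha)}.
\]
In the language of \cite{Ch}, all Lipschitz functions for this norm are superconcentrated relative to $\Sigma$.

\bigskip

\noindent$\bullet$ \textit{Comment 3:} Suppose that the norm has type 2 constant $T$. Discarding $I$ as above and splitting the vector in (\ref{defD}) into its mean and its centered part gives $D\leq C_q(R+Tb(1))$.

For example, let $B$ be an injective matrix with columns $B_i$ of non-increasing length, and let $g$ be $1$-Lipschitz for the Euclidean norm. Then the standard deviation of $g(BX)$ is at most
\[
C_{q,A}\Big(\|B\|_{op}+\max_i|B_i|(\log ei)^\alpha\Big).
\]
The Euclidean result of \cite{BCR} gives $C_q\|B\|_{op}(\log n)^\alpha$.

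\subsection{Lower bound}

\begin{theorem}[unconditional norms]\label{lower}
Assume (\ref{low}) for each $i$, and let $\|\cdot\|$ be an unconditional norm on $\R^n$. Then for every $t\geq1$ there is a $1$-Lipschitz $f$ such that
\[
\PP\left\{|f(X)-\M f(X)|\geq c_{q,A}\left(\sqrt t\,D+t\,b(t)\right)\right\}\geq e^{-Ct}.
\]
\end{theorem}

\bigskip

\textbf{Comments for Theorem \ref{lower}}

\bigskip

\noindent$\bullet$ \textit{Comment 1:} Assume both (\ref{up}) and (\ref{low}), and let the norm be unconditional. Since $b(st)\leq s^\alpha b(t)$ for $s\geq1$, the two theorems can be integrated. For all $t\geq1$,
\[
c_{q,A}\big(\sqrt tD+tb(t)\big)\leq\sup_f\big(\E|f(X)-\M f(X)|^t\big)^{1/t}\leq C_{q,A}\big(\sqrt t\Lambda D+tb(t)\big),
\]
where the supremum is over all $1$-Lipschitz $f$. Taking $p_i=1/(ek)$ and $u_i=\sqrt e\,1_{\{i\leq k\}}$ in (\ref{defD}) shows that $b(1)\leq CD$. In particular
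\[
c_{q,A}D^2\leq\sup_f\mathrm{Var}f(X)\leq C_{q,A}\Lambda^2D^2.
\]
So, up to the factor $\Lambda$, the supremum over all Lipschitz functions reduces to the expected norm of a vector with independent two-valued coordinates.

\bigskip

\noindent$\bullet$ \textit{Comment 2:} Let $K=\{a:|a|\leq\sqrt k,\ |a|_\infty\leq1\}$, with $k\in\{1,\dots,n\}$. This is the setting of the second inequality of \cite[Theorem 1]{Fr}, whose logarithmic factor has exponent $1/q-1/2$. Fresen suggests there that $1/q-1$ may be attainable for certain functions.

Splitting at $|\xi_i|=\log(en/k)$ gives $\Sigma\leq C_q\sqrt k\log^\alpha(en/k)$. The choice $p_i=k/(en)$, $u_i=\sqrt{e/k}$ shows that $D$ is of the same order. Thus $\Lambda\leq C_q$, and the exact order of the largest deviation is
\[
\sqrt{tk}\,\Big(\log\frac{en}k\Big)^{1/q-1}+t\,(t+\log n)^{1/q-1}.
\]
In this example the standard parameter $\Sigma$ is the right one.

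\bigskip

\noindent$\bullet$ \textit{Comment 3:} We do not know whether $\Lambda$ can be removed from Theorem \ref{upper} for all norms, or whether Theorem \ref{lower} holds without unconditionality. Power tails are not covered: both proofs use the fact that $h(2s)$ is comparable to $h(s)$.

\bigskip

\underline{Notation and conventions}

We write $\M$ for any median and $|\cdot|$ for the Euclidean norm. Positive constants $C,c$ may change from line to line and depend only on their subscripts. Given $p$ as in (\ref{defD}), we put $h_i=(\log(1/p_i))^\alpha$. For a probability measure $\nu$ on $\R^k$, $\KL(\nu)$ is its relative entropy with respect to $\mu^k$. The letters $H$ and $I$, applied to random variables, denote Shannon entropy and mutual information. For an unconditional norm, $K$ is solid: if $a\in K$ and $|a_i'|\leq|a_i|$ for all $i$, then $a'\in K$.

\section{Proofs}

\subsection{Outline of the method}

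For the upper bound we reveal the coordinates in a uniformly random order. Whatever has been revealed, the part of $f$ that is a sum of functions of single unrevealed coordinates has energy at most $C_{q,A}D^2$. The step taken when $k$ coordinates remain therefore contributes variance of order at most $D^2/k$. We stop when a fraction $D^2/\Sigma^2$ of the coordinates remains and apply the gradient bound to these. The use of random restrictions to reduce to first order terms comes from the analysis of Boolean functions; see for instance \cite{EKLM}. The bound with $\gamma$ uses instead the coupling method of Marton \cite{Ma} and Talagrand \cite{Ta96}.

For the lower bound, (\ref{defD}) supplies a random vector in $K$ that is supported on large coordinates of $X$. As a function of $X$ it need not be a gradient. We keep its distribution and couple it with $X$ by optimal transport, which makes it the gradient of a convex function of truncated coordinates.

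The new coupling might move the large entries of the vector away from the large coordinates of $X$, to the benefit of the many small entries. Proposition \ref{align}, the main step of the paper, shows that this does not happen on average. An entropy estimate bounds what can be gained at one scale, and orthogonality of martingale differences lets us sum over the scales without loss.

\subsection{Small lemmas}

\begin{lemma}\label{compare}
$R/\sqrt e\leq D\leq\Sigma\leq C_qR(\log n)^\alpha$.
\end{lemma}

\begin{proof}
For the first inequality take $p_i=1/e$, use Jensen's inequality, and note that $R=\max_{|x|=1}\|x\|$. For the second, realize $\delta_i$ as the indicator of $\{|\xi_i|>\log(1/p_i)\}$. Then $h_i\delta_i\leq h(\xi_i)\delta_i$, and we apply Cauchy--Schwarz twice. The third holds because $\Sigma^2\leq R^2\,\E\max h(\xi_i)^2$.
\end{proof}

\begin{lemma}\label{rare}
Let $p,u$ be as in (\ref{defD}), and let $I=\{i:\log(1/p_i)>4(1+\log i)\}$. Then $h_i\|e_i\|\leq4^\alpha b(1)$ for $i\notin I$, and
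\[
\sum_{i\in I}p_i|u_i|h_i\|e_i\|\leq C_qb(1).
\]
\end{lemma}

\begin{proof}
The first claim is immediate. For $i\in I$ we have $p_ih_i^2\leq C_q\sqrt{p_i}\leq C_qi^{-2}$. Now use Cauchy--Schwarz and $\|e_i\|\leq b(1)$.
\end{proof}

\begin{lemma}\label{fields}
For all bounded Borel functions $u_i:\R\rightarrow\R$,
\[
\E\left\|\sum_{i=1}^nh(\xi_i)u_i(\xi_i)e_i\right\|\leq C_qD\left(\sum_{i=1}^n\E u_i(\xi_i)^2\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
The terms with $|\xi_i|<2$ are handled by $\|x\|\leq R|x|$ and Lemma \ref{compare}. For $k\geq1$ let
\[
E_k=\{s:2^k\leq|s|<2^{k+1}\},\qquad r_k=\exp(-2^{k-1}).
\]
Then $\sum_k\mu(E_k)/r_k\leq\sum_kr_k<1$.

Independently for each $i$, choose the index $k$ with probability $\mu(E_k)/r_k$. Sample $\zeta_i$ from $\mu$ conditioned on $E_k$, and put $p_i=r_k$ and $W_i=h(\zeta_i)u_i(\zeta_i)$. With the remaining probability put $p_i=1/e$ and $W_i=0$. Given these choices, let the $\delta_i$ be as in (\ref{defD}). The vector $(W_i\delta_i)$ then has the distribution of $(h(\xi_i)u_i(\xi_i)1_{\{|\xi_i|\geq2\}})$.

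Since $h(\zeta_i)\leq5^\alpha h_i$, we have $\E\,p_iW_i^2/h_i^2\leq25^\alpha\E u_i(\xi_i)^2$. By (\ref{defD}), the conditional expectation of $\|\sum W_i\delta_ie_i\|$ is at most $D(\sum p_iW_i^2/h_i^2)^{1/2}$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Tools from \cite{BL}, \cite{BLM} and \cite{Ta96}}

\begin{proposition}\label{laplace}
If $F:\R^k\rightarrow\R$ is bounded and Lipschitz, with $|\partial_iF|\leq1/2$ a.e. for each $i$, then under $\mu^k$,
\[
\E e^{F-\E F}\leq\E e^{8|\nabla F|^2}.
\]
\end{proposition}

\begin{proof}
The inequality of Bobkov and Ledoux \cite{BL} states that for $0\leq\lambda\leq1$,
\[
\mathrm{Ent}(e^{\lambda F})\leq4\lambda^2\E|\nabla F|^2e^{\lambda F}.
\]
We continue as in \cite{BG}. By the variational formula for entropy,
\[
8\lambda^2\E|\nabla F|^2e^{\lambda F}\leq\mathrm{Ent}(e^{\lambda F})+\E e^{\lambda F}\log\E e^{8\lambda^2|\nabla F|^2}.
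\]
With Jensen's inequality this gives $\mathrm{Ent}(e^{\lambda F})\leq\lambda^2\E e^{\lambda F}\log\E e^{8|\nabla F|^2}$. So the derivative of $\lambda^{-1}\log\E e^{\lambda F}$ is at most $\log\E e^{8|\nabla F|^2}$. Integrate over $(0,1]$.
\end{proof}

\begin{proposition}[{\cite[Theorem 6.12]{BLM}}]\label{positive}
Let $V_1,\dots,V_n$ be independent and non-negative, with $a_i^2V_i\leq\beta^2$ for all $i$ and all $a\in K$. Then $Q=\max_{a\in K}\sum a_i^2V_i$ satisfies
\[
\log\E e^{sQ}\leq\beta^{-2}(e^{s\beta^2}-1)\,\E Q,\qquad s\geq0.
\]
\end{proposition}

This is the cited theorem applied to the self-bounding function $Q/\beta^2$.

\begin{proposition}[Talagrand \cite{Ta96}]\label{transport}
Let $\nu$ be a probability measure on $\R$, and let $\Delta$ be the difference of the two variables in the increasing coupling of $\nu$ and $\mu$. Then
\[
\E\min\{\Delta^2,|\Delta|\}\leq C\,\KL(\nu).
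\]
\end{proposition}

Talagrand's cost is a convex function of $\Delta$ comparable to $\min\{\Delta^2,|\Delta|\}$, and on the line the increasing coupling is optimal for every convex cost.

\subsection{Proof of Theorem \protect\ref{upper}}

By mollification we may assume that $f$ is smooth, so that $\nabla f\in K$ everywhere. Put $T_i=t+2\log i+2$. Let $\widetilde U_i$ be the continuous function that equals $U_i$ on $[-T_i,T_i]$ and is constant on either side, and set
\[
G(\xi)=f\big(\widetilde U_1(\xi_1),\dots,\widetilde U_n(\xi_n)\big).
\]
Then $\PP\{G(\xi)\neq f(X)\}\leq\sum e^{-T_i}\leq e^{-t}/2$. With $\beta=4^\alpha Ab(t)$ we have
\[
\partial_iG=a_i(\xi)\widetilde U_i'(\xi_i),\qquad a(\xi)\in K,\qquad|\partial_iG|\leq\|e_i\|\widetilde U_i'(\xi_i)\leq\beta.
\]
It is enough to prove that
\begin{equation}
\PP\left\{G-\E G>C_{q,A}\big(\sqrt t\,\Lambda D+t\beta\big)\right\}\leq e^{-t}/4. \label{goal}
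\end{equation}
Indeed, (\ref{goal}) for $f$ and for $-f$ places $f(X)$ in an interval of the required length with probability at least $1-e^{-t}>1/2$. Such an interval contains every median. We prove (\ref{goal}) separately for the two quantities in the definition of $\Lambda$.

\medskip

\noindent\textit{The bound with $\sqrt{\log(e\Sigma/D)}$.} Let $0\leq\lambda\leq1/(2\beta)$, $\theta=D^2/\Sigma^2$ and $r=\lfloor\theta n\rfloor$. Let $\pi$ be a uniform random permutation independent of $\xi$. Let $\mathcal F_j$ be generated by $\pi(1),\dots,\pi(j)$ and $\xi_{\pi(1)},\dots,\xi_{\pi(j)}$, and put $G_j=\E(G\mid\mathcal F_j)$.

Work conditionally on $\mathcal F_j$. Let $V$ be the set of the $n-j$ unrevealed indices, and for $i\in V$ let $g_i(s)=\E(G\mid\xi_i=s)$. Since $g_i'(\xi_i)=\E(\partial_iG\mid\xi_i)$, Lemma \ref{fields} gives
\begin{eqnarray*}
\sum_{i\in V}\E g_i'(\xi_i)^2&=&\E\sum_{i\in V}a_i(\xi)\widetilde U_i'(\xi_i)g_i'(\xi_i)\\
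&\leq&\E\Big\|\sum_{i\in V}\widetilde U_i'(\xi_i)g_i'(\xi_i)e_i\Big\|\ \leq\ C_{q,A}D\Big(\sum_{i\in V}\E g_i'(\xi_i)^2\Big)^{1/2}.
\end{eqnarray*}
So this sum is at most $C_{q,A}D^2$, whatever values have been revealed.

The increment $G_{j+1}-G_j$ equals $g_i(\xi_i)-\E g_i$ with $i$ uniform in $V$. We apply Proposition \ref{laplace} in dimension one, and use $e^y\leq1+4y$ on $[0,2]$:
\[
\E\big(e^{\lambda(G_{j+1}-G_j)}\mid\mathcal F_j\big)\leq1+\frac{32\lambda^2}{n-j}\sum_{i\in V}\E g_i'(\xi_i)^2\leq\exp\Big(\frac{C_{q,A}\lambda^2D^2}{n-j}\Big).
\]
Since $\sum_{k=r+1}^nk^{-1}\leq\log(e/\theta)$, it follows that
\begin{equation}
\E e^{\lambda(G_{n-r}-\E G)}\leq\exp\big(C_{q,A}\lambda^2D^2\log(e/\theta)\big). \label{first}
\end{equation}

Let $W$ be the set of the last $r$ indices. It is independent of $\xi$, and $\PP\{S\subset W\}\leq\theta^{\#S}$ for every set $S$. Expanding the product shows that
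\[
\E\prod_{i\in W}(1+y_i)\leq\exp\Big(\theta\sum_{i=1}^ny_i\Big)\qquad\text{for all numbers }y_i\geq0.
\]
Proposition \ref{laplace}, applied in the variables indexed by $W$, now gives
\[
\E e^{\lambda(G-G_{n-r})}\leq\E\prod_{i\in W}\big(1+32\lambda^2(\partial_iG)^2\big)\leq\E e^{32\theta\lambda^2Q},
\]
where $Q=\max_{a\in K}\sum a_i^2\widetilde U_i'(\xi_i)^2$. We have $\E Q\leq A^2\Sigma^2$ and $32\theta\lambda^2\beta^2\leq8$. By Proposition \ref{positive},
\begin{equation}
\E e^{\lambda(G-G_{n-r})}\leq\exp\big(CA^2\lambda^2\theta\Sigma^2\big)=\exp\big(CA^2\lambda^2D^2\big). \label{second}
\end{equation}
By (\ref{first}), (\ref{second}) and Cauchy--Schwarz,
\[
\log\E e^{\lambda(G-\E G)}\leq C_{q,A}\lambda^2D^2\log(e\Sigma/D),\qquad0\leq\lambda\leq\frac1{4\beta}.
\]
Markov's inequality gives (\ref{goal}) with $\sqrt{\log(e\Sigma/D)}$ in place of $\Lambda$.

\medskip

\noindent\textit{The bound with $\gamma$.} Suppose that $\PP\{G-\E G>x\}>e^{-t}/4$, and let $\nu$ be $\mu^n$ conditioned on this event. Then $\KL(\nu)\leq3t$. Construct $\eta$ with distribution $\nu$ one coordinate at a time: $\eta_i$ is the image of $\xi_i$ under the increasing map from $\mu$ to the conditional distribution of the $i$th coordinate of $\nu$ given $\eta_1,\dots,\eta_{i-1}$. Then $\Delta_i=\eta_i-\xi_i$ is a function of $\xi_1,\dots,\xi_i$. Proposition \ref{transport} and the chain rule for relative entropy give
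\[
\sum_{i=1}^n\E\min\{\Delta_i^2,|\Delta_i|\}\leq Ct.
\]
Also $x\leq\E G(\eta)-\E G(\xi)\leq\E\|\sum v_ie_i\|$, where $v_i=\widetilde U_i(\eta_i)-\widetilde U_i(\xi_i)$.

Since $\|v_ie_i\|\leq\beta|\Delta_i|$, the terms with $|\Delta_i|>1$ contribute at most $Ct\beta$. For the others we can write
\[
v_i1_{\{|\Delta_i|\leq1\}}=h(\xi_i)u_i(\xi_1,\dots,\xi_i),\qquad|u_i|\leq2^\alpha A|\Delta_i|1_{\{|\Delta_i|\leq1\}}.
\]
Apply (\ref{defgamma}), and then apply Lemma \ref{fields} in the variables $\xi^*$ with $\xi$ fixed. These terms contribute at most $C_q\gamma D(\sum\E u_i^2)^{1/2}\leq C_{q,A}\gamma D\sqrt t$. Hence $x\leq C_{q,A}(\sqrt t\,\gamma D+t\beta)$, which completes the proof of (\ref{goal}).

\subsection{An optimal coupling}

We first show that the increasing map depends linearly on the measure, up to an error of the order of the relative entropy. The test function is not required to be continuous.

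\begin{lemma}\label{linear}
Let $\nu=\varphi\mu$ be a probability measure on $\R$ with $\KL(\nu)<\infty$, and let $F_\nu,F_\mu$ be the two distribution functions. Put $\Delta(s)=s-F_\mu^{-1}(F_\nu(s))$ and $J=F_\mu-F_\nu$. Then for every Borel $\psi:\R\rightarrow[-1,1]$,
\[
\left|\int\psi\Delta\,d\nu-\int\psi(s)J(s)\,ds\right|\leq C\,\KL(\nu).
\]
\end{lemma}

\begin{proof}
We show that $\int|\Delta\varphi\rho-J|\leq C\,\KL(\nu)$, with the convention $\infty\cdot0=0$. Let $E=\{|\Delta|\leq1\}$ and $\omega=\sqrt\varphi-1$, and recall that $\int\omega^2\rho\leq\KL(\nu)$.

We have $J(s)=\int_{s-\Delta(s)}^s\rho$, and $\log\rho$ has Lipschitz constant $1$. So $|J-\Delta\rho|\leq\Delta^2\rho$ on $E$. Using $1\leq2\varphi+2\omega^2$ and $\varphi-1=2\omega\sqrt\varphi-\omega^2$, we get on $E$
\[
|\Delta\varphi\rho-J|\leq\big(\Delta^2+|\Delta||\varphi-1|\big)\rho\leq\big(3\Delta^2\varphi+4\omega^2\big)\rho.
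\]
By Proposition \ref{transport}, the integral over $E$ is at most $C\,\KL(\nu)$, and so is $\int_{E^c}|\Delta|\varphi\rho$.

Finally, $\int|J|=\int|\Delta|\varphi\rho$, since both sides are the area between the two distribution functions. Therefore
\[
\int_{E^c}|J|\leq\int_{E^c}|\Delta|\varphi\rho+\int_E|\Delta\varphi\rho-J|\leq C\,\KL(\nu).
\]
\end{proof}

\medskip

Let $\chi(s)=\min\{\max\{s,0\},1\}$. Given levels $\ell_i\geq0$, define
\begin{equation}
\phi_i(s)=\int_{-\infty}^s\chi\Big(y-\frac{\ell_i}2+1\Big)dy,\qquad\dep_i(s)=\min\Big\{(\ell_i-s)_+,\frac{\ell_i}2\Big\}. \label{ramp}
\end{equation}
Thus $\phi_i$ has slope $0$ below $\ell_i/2-1$ and slope $1$ above $\ell_i/2$. The function $\dep_i$ is the truncated depth below the level $\ell_i$.

\begin{proposition}\label{align}
There are universal constants $\varepsilon\in(0,1/2]$ and $C_0\geq1$ with the following property. Let $w_1,\dots,w_n$ be integer powers of $\varepsilon$, let $\ell_i\geq0$, and put $p_i=\PP\{\xi_i>\ell_i\}$. Let $Z$ be a random vector in $\{0,1\}^n$ that has a coupling with $\xi$ in which $Z_i\leq1_{\{\xi_i>\ell_i\}}$ for all $i$. Then every coupling of $Z$ and $\xi$ that maximizes $\E\sum w_iZ_i\phi_i(\xi_i)$ satisfies
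\[
\sum_{i=1}^nw_i^2\,\E Z_i\,\dep_i(\xi_i)\leq C_0\sum_{i=1}^np_iw_i^2.
\]
\end{proposition}

\begin{proof}
We work under a maximizing coupling, and call the coupling in the hypothesis the reference coupling. Note that $\E Z_i\leq p_i$. Put
\[
d_i=\E Z_i\,\dep_i(\xi_i),\qquad\mathcal D=\sum w_i^2d_i,\qquad\sigma^2=\sum p_iw_i^2.
\]
Renumber so that $w_1\geq\dots\geq w_n$. For $k\in\mathbb Z$ let $P_k=\{i:w_i\geq\varepsilon^k\}$ and $Z^k=(Z_i)_{i\in P_k}$. Each $P_k$ is an initial segment of the indices, and it is empty when $k$ is sufficiently negative. The constants $C$ in this proof do not depend on $\varepsilon$.

\medskip

\noindent\textit{Step 1: entropy.} Let $r_i=\frac12\exp(-2\,\dep_i(\xi_i))$. Since $p_i=\frac12e^{-\ell_i}$,
\[
2\,\E r_i\leq e^{-\ell_i}+p_i+\frac12\int_{-\infty}^{\ell_i}e^{-2(\ell_i-s)}e^{-s}ds=4p_i.
\]
Conditional entropy is at most cross entropy, and $-\log(1-r_i)\leq2r_i$. Hence
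\[
H(Z_i\mid\xi_i)\leq\E\big(-Z_i\log r_i-(1-Z_i)\log(1-r_i)\big)\leq5p_i+2d_i.
\]

For $i\notin P_k$ let $\mathcal G_{ik}$ be generated by $\xi_1,\dots,\xi_{i-1}$ and $Z^k$, and let $\nu_{ik}$ be the conditional distribution of $\xi_i$ given $\mathcal G_{ik}$. Since $Z^k$ takes finitely many values, $\nu_{ik}$ almost surely has a bounded density with respect to $\mu$. The coordinates of $\xi$ are independent, so
\[
\kappa_{ik}:=\E\,\KL(\nu_{ik})=I(\xi_i;Z^k\mid\xi_1,\dots,\xi_{i-1}).
\]
This is non-decreasing in $k$. By the chain rule and subadditivity of entropy,
\begin{equation}
\sum_{i\notin P_k}\kappa_{ik}\leq H\big(Z^k\mid(\xi_i)_{i\in P_k}\big)\leq H_k:=\sum_{i\in P_k}(5p_i+2d_i). \label{entropy}
\end{equation}

\medskip

\noindent\textit{Step 2: competing couplings.} For $i\notin P_k$ let $\xi_{ik}$ be the image of $\xi_i$ under the increasing map from $\nu_{ik}$ to $\mu$, and put $\Delta_{ik}=\xi_i-\xi_{ik}$. Given $\mathcal G_{ik}$, the variable $\xi_{ik}$ has distribution $\mu$, while the $\xi_{jk}$ with $j<i$ are $\mathcal G_{ik}$-measurable. So the variables $(\xi_{ik})_{i\notin P_k}$ are i.i.d. with distribution $\mu$, and they are jointly independent of $Z^k$.

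Fix $l\in\mathbb Z$ and define a vector $\xi'$ as follows. For $i\notin P_l$ put $\xi_i'=\xi_{il}$. Using fresh randomness, sample $(\xi_i')_{i\in P_l}$ from the conditional distribution of $(\xi_i)_{i\in P_l}$ given $Z^l$ in the reference coupling. Then $\xi'$ has distribution $\mu^n$. By maximality,
\[
\sum_{i\in P_l}w_i\E Z_i\big(\phi_i(\xi_i')-\phi_i(\xi_i)\big)\leq\sum_{i\notin P_l}w_i\E Z_i\big(\phi_i(\xi_i)-\phi_i(\xi_{il})\big).
\]
If $i\in P_l$ and $Z_i=1$, then $\xi_i'>\ell_i$. Also $\phi_i(\ell_i)-\phi_i(s)\geq\dep_i(s)-(s-\ell_i)_+$ for all $s$, and $\E(\xi_i-\ell_i)_+=p_i$. Consequently
\begin{equation}
\sum_{i\in P_l}w_i(d_i-p_i)\leq\sum_{i\notin P_l}w_i\E Z_i\big(\phi_i(\xi_i)-\phi_i(\xi_{il})\big). \label{compete}
\end{equation}

\medskip

\noindent\textit{Step 3: a martingale across the scales.} Fix $i$. For those $k$ with $i\notin P_k$ put
\[
N_{ik}=\phi_i'(\xi_i)\,\E(Z_i\mid\mathcal G_{ik},\xi_i),\qquad m_{ik}^2=\E(N_{ik}-N_{i,k-1})^2.
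\]
As a process in $k$, $N_{ik}$ is a martingale with values in $[0,1]$. Its differences are orthogonal, so
\begin{equation}
\sum_{k:\,i\notin P_k}m_{ik}^2\leq\E Z_i\leq p_i. \label{orth}
\end{equation}

We claim that
\begin{equation}
\E N_{ik}\Delta_{ik}\leq\E N_{i,k-1}\Delta_{i,k-1}+C\big(m_{ik}\sqrt{\kappa_{ik}}+\kappa_{ik}\big). \label{recursion}
\end{equation}
Splitting according to whether $|\Delta_{ik}|\leq1$ and using Proposition \ref{transport}, we have
\[
\E(N_{ik}-N_{i,k-1})\Delta_{ik}\leq C\big(m_{ik}\sqrt{\kappa_{ik}}+\kappa_{ik}\big).
\]
Next write $N_{i,k-1}=\psi(\xi_i)$, where $\psi:\R\rightarrow[0,1]$ is a $\mathcal G_{i,k-1}$-measurable random function. Let $J_{ik}=F_\mu-F_{\nu_{ik}}$. Then $\E(J_{ik}(s)\mid\mathcal G_{i,k-1})=J_{i,k-1}(s)$ and $\E\int|J_{ik}|\leq2\E|\xi_i|<\infty$. By Fubini's theorem,
\[
\E\int\psi J_{ik}=\E\int\psi J_{i,k-1}.
\]
Apply Lemma \ref{linear} to $\nu_{ik}$ and to $\nu_{i,k-1}$, and take expectations. This gives
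\[
\big|\E N_{i,k-1}\Delta_{ik}-\E N_{i,k-1}\Delta_{i,k-1}\big|\leq C(\kappa_{ik}+\kappa_{i,k-1})\leq2C\kappa_{ik},
\]
and (\ref{recursion}) follows.

The function $\phi_i'$ takes values in $[0,1]$ and has Lipschitz constant $1$. So for $i\notin P_l$,
\[
\phi_i(\xi_i)-\phi_i(\xi_{il})\leq\phi_i'(\xi_i)\Delta_{il}+\min\{\Delta_{il}^2,|\Delta_{il}|\}.
\]
Moreover $\E Z_i\phi_i'(\xi_i)\Delta_{il}=\E N_{il}\Delta_{il}$, and $\Delta_{ik}=0$ when $P_k$ is empty. Iterating (\ref{recursion}) therefore gives
\begin{equation}
\E Z_i\big(\phi_i(\xi_i)-\phi_i(\xi_{il})\big)\leq C\sum_{k\leq l}\big(m_{ik}\sqrt{\kappa_{ik}}+\kappa_{ik}\big). \label{loss}
\end{equation}

\medskip

\noindent\textit{Step 4: summation.} Put $s_k^2=\sum_{i\notin P_k}w_i^2m_{ik}^2$. By (\ref{orth}), $\sum_ks_k^2\leq\sigma^2$. Insert (\ref{loss}) into (\ref{compete}), and use Cauchy--Schwarz, (\ref{entropy}), and the bound $w_i\leq\varepsilon^{l+1}$ for $i\notin P_l$:
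\[
\sum_{i\in P_l}w_i(d_i-p_i)\leq C\sum_{k\leq l}\big(s_k\sqrt{H_k}+\varepsilon^{l+1}H_k\big).
\]
Multiply by $(1-\varepsilon)\varepsilon^l$ and sum over $l\in\mathbb Z$. With $\mathcal H=\sum_k\varepsilon^{2k}H_k$ we obtain
\[
\mathcal D-\sigma^2\leq C\sum_k\varepsilon^ks_k\sqrt{H_k}+C\varepsilon\mathcal H\leq C\sigma\sqrt{\mathcal H}+C\varepsilon\mathcal H.
\]
By the definition of $H_k$,
\[
\mathcal H=\frac{5\sigma^2+2\mathcal D}{1-\varepsilon^2}\leq7(\sigma^2+\mathcal D).
\]
Choose $\varepsilon\leq1/2$ with $7C\varepsilon\leq1/2$. Since $\mathcal D$ is finite, it follows that $\mathcal D\leq C_0\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \protect\ref{lower}}

Condition (\ref{low}) will be used in the following way. Suppose that $\phi$ is locally Lipschitz, is constant on $(-\infty,1]$, and satisfies $|\phi'|\leq\kappa h$. Then $|\phi(s)-\phi(s')|\leq A\kappa|U_i(s)-U_i(s')|$ for all $s,s'$. So $\phi(\xi_i)$ is a function of $X_i$ with Lipschitz constant at most $A\kappa$.

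\medskip

\noindent\textit{Step 1: the term $tb(t)$.} Let $k$ attain the maximum in the definition of $b(t)$, and let $\phi(s)=\int_1^{\max\{s,1\}}h$. By unconditionality, $\|e_k\||x_i|\leq\|x\|$ for $i\leq k$. Hence
\[
A^{-1}\|e_k\|\max_{i\leq k}\phi(\xi_i)
\]
is a $1$-Lipschitz function of $X$. Put $y=1+\log k$. Then
\[
\PP\Big\{\max_{i\leq k}\xi_i>y\Big\}<\frac12,\qquad\PP\Big\{\max_{i\leq k}\xi_i>y+t\Big\}\geq1-\exp\Big(-\frac12e^{-1-t}\Big)\geq e^{-4t}.
\]
Also $\phi(y+t)-\phi(y)\geq c_qt(t+\log k)^\alpha$. So this function exceeds its median by $c_{q,A}tb(t)$ with probability at least $e^{-4t}$.

\medskip

\noindent\textit{Step 2: reductions.} Let $\varepsilon,C_0$ be as in Proposition \ref{align}, and define the universal constants
\[
L=128C_0/\varepsilon^2,\qquad p_*=\tfrac12e^{-2L-4}.
\]
Let $D_0$ be the supremum (\ref{defD}) restricted to $p\in(0,p_*]^n$. Split each event $\{\delta_i=1\}$ into $\lceil1/p_*\rceil$ events of equal probability and use the triangle inequality. This shows that $D\leq CD_0$.

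Choose $p\in(0,p_*]^n$ and $u_i\geq0$ with $\sum p_iu_i^2\leq1$ and $\E\|\sum u_ih_i\delta_ie_i\|\geq\frac34D_0$. If $u_i>t^{-1/2}$, then $u_i\leq\sqrt t\,u_i^2$. So by Lemma \ref{rare}, the indices with $u_i>t^{-1/2}$ contribute at most $C_q\sqrt t\,b(t)$ to this expectation, where we may take $C_q\geq1$.

If $C_q\sqrt t\,b(t)\geq D_0/4$, the theorem follows from Step 1. Otherwise we set these $u_i$ equal to zero, and we have
\[
0\leq u_i\leq t^{-1/2},\qquad\E\Big\|\sum u_ih_i\delta_ie_i\Big\|\geq\frac{D_0}2,\qquad tb(t)\leq\sqrt tD_0.
\]
It remains to produce a deviation of order $\sqrt tD_0$. We discard the indices with $u_i=0$. We realize $\delta_i$ as $1_{\{\xi_i>\ell_i\}}$, where $\ell_i=\log(1/(2p_i))\geq2L+4$.

\medskip

\noindent\textit{Step 3: a random vector in $K$.} Choose $a=a(\delta)\in K$ with non-negative entries such that $\sum a_iu_ih_i\delta_i=\|\sum u_ih_i\delta_ie_i\|$, and put $V_i=a_ih_i\delta_i$.

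Fix a set $S$ of indices and condition on $\delta_S=(\delta_j)_{j\in S}$. For $i\notin S$ let $y_i=\E(V_i\mid\delta_S,\delta_i=1)$. By the definition of $D_0$,
\[
\sum_{i\notin S}p_iy_i^2=\E\Big(\sum_{i\notin S}a_iy_ih_i\delta_i\,\Big|\,\delta_S\Big)\leq D_0\Big(\sum_{i\notin S}p_iy_i^2\Big)^{1/2}.
\]
Hence $\sum_{i\notin S}\E\big[\E(V_i\mid\delta_{S\cup\{i\}})^2\big]\leq D_0^2$.

Now let $S$ be a uniformly random subset, independent of $\xi$, and put
\[
\overline V_i=1_{\{i\in S\}}\E(V_i\mid S,\delta_S).
\]
The map $S\mapsto S\cup\{i\}$ is a bijection from the sets that omit $i$ to the sets that contain it. So averaging the last inequality over $S$ gives $\sum\E\overline V_i^2\leq D_0^2$. We also have $\sum u_i\E\overline V_i\geq D_0/4$, and $\overline V_i=0$ unless $\delta_i=1$. Since $K$ is convex and solid, $(\overline V_i/h_i)_i\in K$.

Let $Z_i$ be the indicator of $\{\overline V_i\geq D_0u_i/8\}$. Then $Z_i\leq\delta_i$ and $\sum u_i\E\overline V_i(1-Z_i)\leq D_0/8$. By Cauchy--Schwarz,
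\[
\frac{D_0}8\leq\sum u_i\E\overline V_iZ_i\leq D_0\Big(\sum u_i^2\E Z_i\Big)^{1/2}.
\]
Let $w_i$ be the largest integer power of $\varepsilon$ not exceeding $D_0u_i/8$. We have shown that
\begin{equation}
\Big(\frac{w_iZ_i}{h_i}\Big)_i\in K,\qquad\sum p_iw_i^2\leq\frac{D_0^2}{64},\qquad\sum w_i^2\E Z_i\geq\frac{\varepsilon^2D_0^2}{64^2}. \label{labels}
\end{equation}

\medskip

\noindent\textit{Step 4: the function.} Let $\phi_i$ be as in (\ref{ramp}), and let $\mathcal Z$ be the finite set of values that $Z$ takes with positive probability. We apply Kantorovich duality \cite[Theorem 5.10]{Vi} to the distributions of $Z$ and $\xi$. It gives a coupling that maximizes $\E\sum w_iZ_i\phi_i(\xi_i)$, together with numbers $(c_z)_{z\in\mathcal Z}$, such that the maximum in
\[
G(\xi)=\max_{z\in\mathcal Z}\Big(\sum_iw_iz_i\phi_i(\xi_i)-c_z\Big)
\]
is almost surely attained at $z=Z$. From now on we use this coupling.

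The function $\phi_i$ is constant on $(-\infty,\ell_i/2-1]$, which contains $(-\infty,1]$. For $s\geq\ell_i/2-1$ we have $\phi_i'(s)\leq1\leq4^\alpha h(s)/h_i$. So $\phi_i(\xi_i)$ is a function of $X_i$ with Lipschitz constant at most $4^\alpha A/h_i$. By the first part of (\ref{labels}) and unconditionality,
\[
G(\xi)=4^\alpha Af(X)\qquad\text{for some $1$-Lipschitz }f.
\]

If $\xi_i\leq\ell_i-L$, then $\dep_i(\xi_i)\geq L$. Proposition \ref{align} and (\ref{labels}) therefore give
\begin{equation}
\sum w_i^2\,\PP\{Z_i=1,\ \xi_i>\ell_i-L\}\geq\frac{\varepsilon^2D_0^2}{64^2}-\frac{C_0D_0^2}{64L}=\frac{\varepsilon^2D_0^2}{2\cdot64^2}. \label{shallow}
\end{equation}

\medskip

\noindent\textit{Step 5: a change of measure.} Put $\tau_i=\sqrt t\,w_i/D_0$. Then $\tau_i\leq1/8$ and $\sum p_i\tau_i^2\leq t$. Define
\[
\xi_i^+=\xi_i+\tau_i\,\chi(\xi_i-\ell_i+L+1).
\]
Each $\phi_i$ is non-decreasing and has slope $1$ on $[\ell_i-L,\infty)$. Taking $z=Z$ in the maximum that defines $G(\xi^+)$, we get
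\[
G(\xi^+)-G(\xi)\geq\Xi:=\sum w_i\tau_iZ_i1_{\{\xi_i>\ell_i-L\}}.
\]
By (\ref{shallow}), $\E\Xi\geq c\sqrt tD_0$. On the other hand, $\Xi$ is at most $\sum w_i\tau_i1_{\{\xi_i>\ell_i-L\}}$. This is a sum of independent variables with mean at most $e^L\sqrt tD_0$ and variance at most $e^LD_0^2$, so $\E\Xi^2\leq CtD_0^2$. By the Paley--Zygmund inequality there are universal $c_1,c_2>0$ with
\[
\PP\{\Xi\geq2c_1\sqrt tD_0\}\geq c_2.
\]
Let $\nu$ be the distribution of $\xi^+$, and let $E=\{s:|G(s)-\M G(\xi)|\geq c_1\sqrt tD_0\}$. On the event just described, at least one of $\xi$ and $\xi^+$ lies in $E$. Thus
\begin{equation}
\PP\{\xi\in E\}+\nu(E)\geq c_2. \label{either}
\end{equation}

The map $\xi_i\mapsto\xi_i^+$ is the identity below $\ell_i-L-1$. Above that point it has slope $1$ or $1+\tau_i$, and it moves points by at most $\tau_i$. So the density of $\xi_i^+$ with respect to $\mu$ equals $1$ outside a set of measure $e^{L+1}p_i$, and is within $2\tau_i$ of $1$ on that set. The density of $\nu$ with respect to the distribution of $\xi$ therefore has second moment at most
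\[
\prod_i\big(1+4e^{L+1}p_i\tau_i^2\big)\leq e^{Ct}.
\]
By Cauchy--Schwarz, $\nu(E)^2\leq e^{Ct}\PP\{\xi\in E\}$. Together with (\ref{either}) and $t\geq1$, this gives $\PP\{\xi\in E\}\geq e^{-C't}$. Since $G(\xi)=4^\alpha Af(X)$ and $\sqrt tD+tb(t)\leq C\sqrt tD_0$, the theorem is proved.

\begin{thebibliography}{99}

\bibitem{BCR} Barthe, F., Cattiaux, P., Roberto, C.: Concentration for independent random variables with heavy tails. Appl. Math. Res. Express (2), 39-60 (2005)

\bibitem{BG} Bobkov, S. G., G\"otze, F.: Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1-28 (1999)

\bibitem{BL} Bobkov, S., Ledoux, M.: Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields 107, 383-400 (1997)

\bibitem{BLM} Boucheron, S., Lugosi, G., Massart, P.: Concentration inequalities: a nonasymptotic theory of independence. Oxford University Press (2013)

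\bibitem{CGGR} Cattiaux, P., Gozlan, N., Guillin, A., Roberto, C.: Functional inequalities for heavy tailed distributions and application to isoperimetry. Electron. J. Probab. 15, 346-385 (2010)

\bibitem{Ch} Chatterjee, S.: Superconcentration and related topics. Springer (2014)

\bibitem{CV} Cox, S., Veraar, M.: Vector-valued decoupling and the Burkholder--Davis--Gundy inequality. Illinois J. Math. 55, 343-375 (2011)

\bibitem{EKLM} Eldan, R., Kindler, G., Lifshitz, N., Minzer, D.: Isoperimetric inequalities made simpler. arXiv:2204.06686

\bibitem{Fe} Feng, S.: Variance bounds in product measures without exponential tails. arXiv:2601.15450

\bibitem{Fr} Fresen, D. J.: Variations and extensions of the Gaussian concentration inequality, Part II. arXiv preprint (2022)

\bibitem{Go} Gozlan, N.: Poincar\'e inequalities and dimension free concentration of measure. Ann. Inst. Henri Poincar\'e Probab. Stat. 46, 708-739 (2010)

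\bibitem{HMO} Hitczenko, P., Montgomery-Smith, S. J., Oleszkiewicz, K.: Moment inequalities for sums of certain independent symmetric random variables. Studia Math.123, 15-42 (1997)

\bibitem{LW} Lata\l a, R., Wojtaszczyk, J. O.: On the infimum convolution inequality. Studia Math. 189, 147-187 (2008)

\bibitem{Ma} Marton, K.: A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory 32, 445-446 (1986)

\bibitem{Ta91} Talagrand, M.: A new isoperimetric inequality and the concentration of measure phenomenon. Lecture Notes in Math. 1469, 94-124, Springer (1991)

\bibitem{Ta96} Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 587-600 (1996)

\bibitem{Vi} Villani, C.: Optimal transport, old and new. Springer (2009)

\end{thebibliography}
\end{document}
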